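# Tight Bounds on the Resolution of Non-linear Subspace Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how finely a sample of the data can separate single index models $F(x)=f(\langle w,x\rangle)$ with $w\in\mathbb R^d$. Active learning guarantees for these models rest on non-linear subspace embeddings: $\tilde O(d)$ of the $n$ data points preserve the squared distance between any two models, up to an error proportional to the squared *size* of their weights. A linear subspace embedding has error proportional to the squared *distance* between the weights. We determine the cost of keeping this stronger guarantee, with accuracy $\varepsilon$, down to relative distance $\delta$. First, for a known Lipschitz link and $\delta\lesssim1/\sqrt{\log d}$, the worst-case sample size is $\Theta\big(\varepsilon^{-2}d^2\log(1+1/(d\delta^2))\big)$. At $\delta=0$, *every* non-affine link requires $\Omega(d^2/\varepsilon^2)$ samples, and this many suffice for ReLU, sigmoid and all other links whose derivative has bounded variation. Second, an unknown link adds $\Theta(d\log n/(\varepsilon^2\delta))$ samples. Leverage score sampling attains all the upper bounds. The lower bounds hold for every choice of points and weights, as long as $\varepsilon$ is at most polynomially small.

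**Keywords:** subspace embeddings, leverage scores, single index models, generic chaining

## 1. Introduction

Single index models are used as surrogates for quantities that are expensive to evaluate, such as outputs of parametric PDEs. Given a data matrix $X\in\mathbb R^{n\times d}$, one would like to fit the vector $f(Xw)$ after reading only a few labels. Gajjar et al. (2023a) showed that $\tilde O(d^2)$ labels suffice for a Lipschitz link $f$. Gajjar et al. (2023b) reduced this to $\tilde O(d)$ and obtained $\tilde O(d^{3/2})$ for an unknown link. Later work made the second bound nearly linear (Gajjar et al., 2024) and achieved $(1+\varepsilon)$-approximations (Li and Tai, 2025; In et al., 2026).

The main tool of Gajjar et al. (2023b) is a *non-linear subspace embedding*. It is a reweighted sample $S$ of the rows for which

$$E_S(f,w_1,w_2):=\|Sf(Xw_1)-Sf(Xw_2)\|^2-\|f(Xw_1)-f(Xw_2)\|^2$$

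is small compared with $R^2$, for all pairs with $\|Xw_1\|,\|Xw_2\|\le R$. The classical linear embedding (Woodruff, 2014) makes the same error small compared with $\|Xw_1-Xw_2\|^2$.

The two guarantees differ on nearby models. These are the pairs that decide whether the sample preserves the curvature of the loss, and whether it determines the weights at all. We ask whether the weaker error term is forced by the non-linearity, and how many rows it takes to remove it.

Results in other settings suggest that removing it might be free. For Gaussian data, $\tilde O(d)$ rows control the Jacobian Gram matrices of a ReLU layer at all weights simultaneously (Hand and Voroninski, 2018; Daskalakis et al., 2020). Dense sketches of non-linear images of subspaces also have nearly linear size (Gajjar and Musco, 2021), although they read every coordinate. For row sampling from an arbitrary matrix, the answer turns out to be different.

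### 1.1 Contribution

We interpolate between the two guarantees with a *resolution* $\delta\in[0,1]$.

**Problem 1.** *Given a class $\mathcal F$ of $L$-Lipschitz links, find the number of reweighted rows needed, for the worst $X$ and $R$, to ensure*

$$|E_S(f,w_1,w_2)|\le\varepsilon L^2\max\{\|Xw_1-Xw_2\|,\ \delta R\}^2\tag{1}$$

*for all $f\in\mathcal F$ and all $w_1,w_2$ with $\|Xw_1\|,\|Xw_2\|\le R$.*

The case $\delta=1$ is the known non-linear guarantee, and $\delta=0$ has the form of the linear one. Our upper bounds use the usual sampling scores.

**Definition 2** (Leverage score)**.** *If $X$ has full column rank and rows $x_1,\dots,x_n$, then row $j$ has leverage score $\tau_j=x_j^\top(X^\top X)^{-1}x_j$.*

Let

$$\Phi_d(\delta):=d\log\Big(1+\frac1{d\delta^2}\Big).$$

In the parameter ranges stated in Section 4, we solve Problem 1 up to constant factors.

- For ReLU, sigmoid, or any other fixed non-affine link whose derivative has bounded variation, the answer is $\frac d{\varepsilon^2}\min\{\delta^{-2},d\}$.
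- For the worst fixed Lipschitz link, the answer is $\frac d{\varepsilon^2}\Phi_d(\delta)$. Every non-constant periodic link is a worst case.
- For all Lipschitz links at once, the answer is $\frac d{\varepsilon^2}\big(\Phi_d(\delta)+\frac{\log n}\delta\big)$.

The closest earlier bounds for all pairs are those of Gajjar et al. (2024). They give $O(\varepsilon^{-2}d\log^3d)$ and $O(\varepsilon^{-2}d(\log^2n+\log^3d))$ rows at $\delta=1$, for known and unknown links respectively. Replacing $\varepsilon$ by $\varepsilon\delta^2$ gives $\tilde O(d/(\varepsilon^2\delta^4))$ for Problem 1. The localized estimates of Li and Tai (2025) and In et al. (2026) correspond to $\tilde O(d/(\varepsilon^2\delta^2))$ rows when one of the two models is fixed in advance. All these bounds diverge as $\delta\to0$. We know of no earlier lower bound that depends on the resolution.

**Organization.** Sections 2 and 3 set up the notation, the link classes and the sampling scheme. Section 4 states the results and describes the ideas behind them. The appendices contain complete proofs.

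## 2. Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $B(R)$ is the centered Euclidean ball of radius $R$. For a positive semidefinite matrix $\Sigma$, put $\|w\|_\Sigma=(w^\top\Sigma w)^{1/2}$. Links act on vectors coordinate by coordinate. Unless stated otherwise, $C$, $c$ and the constants hidden in $\lesssim$ are universal.

We use two elementary facts. First, $\Phi_d(\delta)\ge\log(1+\delta^{-2})$. Second,

$$\Phi_d(\delta)\asymp\min\{\delta^{-2},d\}\Big(1+\log_+\frac1{\delta\sqrt d}\Big).\tag{2}$$

## 3. Preliminaries

### 3.1 Assumption on the function class

Let $\mathrm{Lip}_L$ be the class of $L$-Lipschitz functions on $\mathbb R$. Let $\mathrm{BV}_L\subset\mathrm{Lip}_L$ consist of those with $f'(t)=\mu([-\infty,t])$ almost everywhere, for a signed measure $\mu$ on $[-\infty,\infty)$ of total variation at most $L$. For a suitable constant $L$, this class contains ReLU, leaky ReLU, the absolute value, sigmoid, tanh, softplus and GELU.

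### 3.2 Accuracy goal

A *row selection* is a matrix $S\in\mathbb R^{m\times n}$ with one nonzero entry in each row. Thus $\|Sy\|^2=\sum_js_jy_j^2$, where at most $m$ of the weights $s_j$ are nonzero.

**Definition 3** ($(\varepsilon,\delta)$-embedding)**.** *A row selection $S$ is an $(\varepsilon,\delta)$-embedding for $\mathcal F\subset\mathrm{Lip}_L$ at radius $R$ if* (1) *holds for all $f\in\mathcal F$ and all $w_1,w_2$ with $\|Xw_1\|,\|Xw_2\|\le R$.*

### 3.3 Sampling process

*Leverage score sampling* draws $j_1,\dots,j_m$ independently with probabilities $p_j=\tau_j/d$. Row $i$ of $S$ is $(mp_{j_i})^{-1/2}e_{j_i}^\top$. The distribution does not depend on the link, the radius or the resolution.

## 4. Main results

Throughout, $0<\varepsilon\le1/2$.

### 4.1 The case of fixed $f$

**Theorem 4** (Known link function)**.** *Let $f\in\mathrm{Lip}_L$, $R>0$ and $0<\delta\le1$. If*

$$m\ge C\,\frac d{\varepsilon^2}\Big(\Phi_d(\delta)+\log\frac d\varepsilon\Big),$$

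*then leverage score sampling gives an $(\varepsilon,\delta)$-embedding for $\{f\}$ at radius $R$ with probability at least $0.99$.*

For the usual activation functions, the cost stops growing at $\delta\approx d^{-1/2}$.

**Theorem 5** (Unlimited resolution)**.** *If $m\ge Cd^2/\varepsilon^2$, then with probability at least $0.99$ leverage score sampling satisfies*

$$|E_S(f,w_1,w_2)|\le\varepsilon L^2\|Xw_1-Xw_2\|^2\qquad\text{for all }f\in\mathrm{BV}_L\text{ and }w_1,w_2\in\mathbb R^d.$$

**Theorem 6** (Lower bounds)**.** *Let $f\in\mathrm{Lip}_L$ be non-affine and let $A\ge1$. There is $c=c(f,L,A)>0$ with the following property. Suppose that $d\ge1/c$, $d^{-A}\le\varepsilon\le c$ and $0\le\delta\le c$.*

*(a) There are $X$ and $R$ for which every $(\varepsilon,\delta)$-embedding for $\{f\}$ has $m\ge c\,d\varepsilon^{-2}\min\{\delta^{-2},d\}$.*

*(b) If $f$ is periodic and $\delta>0$, the same holds with $m\ge c\,d\varepsilon^{-2}\Phi_d(\delta)$.*

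**Optimality.** In the range of Theorem 6, the term $\log(d/\varepsilon)$ in Theorem 4 is dominated once $\delta\le1/\sqrt{\log d}$. From then on, for the links in the first two items of Section 1.1, no choice of rows and weights beats leverage score sampling in the worst case by more than a constant factor.

At $\delta=0$ there is a gap. Affine links need only $O(d/\varepsilon^2)$ rows (Batson et al., 2012), while every other Lipschitz link needs $\Omega(d^2/\varepsilon^2)$. For ReLU at small constant accuracy, the best resolution is of order $\sqrt{d/m}$ for $d\log d\lesssim m\le cd^2$. It then falls from about $d^{-1/2}$ to zero when $m$ grows by a further constant factor.

If $f\in\mathrm{BV}_L$ is non-affine and $f'$ is bounded below by a positive constant, as for leaky ReLU, then $\|f(Xw_1)-f(Xw_2)\|\asymp\|Xw_1-Xw_2\|$. Preserving all distances within a factor $1\pm\varepsilon$ therefore takes $\Theta(d^2/\varepsilon^2)$ rows, with constants depending on $f$ and $A$.

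**Proof technique.** The increments of the relevant random process in $w_1$ and $w_2$ are controlled by an ellipsoidal norm. Dudley's inequality loses logarithms on ellipsoids, and our ellipsoid also depends on $w_1-w_2$. We reveal this difference gradually through a perceptron run, a device used for covering numbers by Zhang (2002). At each level of the chain only part of the ellipsoid is known. Lemma 13 shows that chaining along such a growing family of norms costs no more than the sharp bound for a single ellipsoid (Talagrand, 2021). Its telescoping step follows the interpolation idea of van Handel (2018). The overall plan, like that of Gajjar et al. (2023b), goes back to Rudelson (1996).

In the lower bound, $w_1-w_2$ singles out an undersampled cluster of rows, while $w_2$ controls the slope of $f$ on each part of that cluster. The factor $\varepsilon^{-2}$ comes from complete multipartite blocks, in the spirit of lower bounds for cut sparsifiers (Andoni et al., 2016).

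**One sample for all targets.** The $\tilde O(d)$ learning guarantees concern a target fixed before sampling, so Theorem 6 does not contradict them. The quadratic cost appears when one sample must determine the weights for every target. Call $w^\star$ *$\gamma$-stable* for $f$ if $\|f(Xw)-f(Xw^\star)\|\ge\gamma L\|Xw-Xw^\star\|$ for all $w$.

**Corollary 7.** *Let $0<\gamma\le1$ and $m\ge Cd^2/\gamma^4$. With probability at least $0.99$ over leverage score sampling, the following holds for all $f\in\mathrm{BV}_L$, all $\gamma$-stable $w^\star$ and all $y\in\mathbb R^n$. Every minimizer $\hat w$ of $\|Sf(Xw)-Sy\|$ satisfies*

$$\|X\hat w-Xw^\star\|\le\frac3{\gamma L}\|Sf(Xw^\star)-Sy\|.$$

*Conversely, for ReLU with $L=1$ and even $d$, there is an $X$ such that on any $d^2/8$ or fewer rows, two distinct $\frac15$-stable vectors produce the same labels.*

### 4.2 The case of unknown $f$

As in Lemma 11 of Gajjar et al. (2023b), we now require one sample to serve every link.

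**Theorem 8** (Unknown link function)**.** *Let $R>0$ and $0<\delta\le1$. If*

$$m\ge C\,\frac d{\varepsilon^2}\Big(\Phi_d(\delta)+\frac{\log(n/\varepsilon)}\delta\Big),$$

*then leverage score sampling gives an $(\varepsilon,\delta)$-embedding for $\mathrm{Lip}_L$ at radius $R$ with probability at least $0.99$.*

*Conversely, for each $A\ge1$ there is $c=c(A)>0$ with the following property. If $\max\{\delta,1/d\}^A\le\varepsilon\le c$ and $n\ge(d/(\varepsilon^2\delta))^2$, then for some $X\in\mathbb R^{n\times d}$ every such embedding has*

$$m\ge c\,\frac d{\varepsilon^2}\Big(\Phi_d(\delta)+\frac{\log(n/\varepsilon)}\delta\Big).$$

The radius plays no role here, because $\mathrm{Lip}_L$ is invariant under $f(t)\mapsto f(\lambda t)/\lambda$.

**Three regimes.** Ignoring $\varepsilon$ and logarithms, the cost is $d/\delta^2$ down to $\delta=d^{-1/2}$. It stays at $d^2$ down to $\delta=1/d$, and equals $d/\delta$ after that.

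**Proof technique.** We add a description of the link to each level of the chain, using a geometric grid as in Gajjar et al. (2024). The entropy of the link then adds to that of the weights. In the lower bound, a single link assigns independent slopes to about $\delta^{-1}\log n$ disjoint intervals.

Grothendieck's inequality extends the result to vector-valued links, such as those whose output is an entire PDE solution.

**Corollary 9.** *An $(\varepsilon,\delta)$-embedding for $\mathrm{Lip}_L$ is a $(4\varepsilon,\delta)$-embedding for all $L$-Lipschitz maps from $\mathbb R$ into any real Hilbert space, where squared entries are read as squared norms.*

## 5. Conclusion

Non-linear subspace embeddings have nearly linear size only at coarse resolution. Separating all nearby models takes quadratically many rows for every non-affine link, and leverage score sampling achieves the optimal trade-off in the ranges above. Two questions are left open here: 1) the optimal size when $\varepsilon$ is smaller than our lower bounds allow, and 2) the size of purely multiplicative embeddings for links with a critical point, such as $t-\tanh t$.

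## Appendix A. Preliminaries

Dividing the link by $L$, we may take $L=1$. Definition 3 and the leverage scores depend only on the column space of $X$. In the upper bounds we therefore assume $X^\top X=I$, so that $\|Xw\|=\|w\|$, $\|x_j\|\le1$ and $p_j=\|x_j\|^2/d$.

For the sampled rows, define

$$u_i=\frac{x_{j_i}}{\|x_{j_i}\|},\qquad\kappa=\Big\|\sum_{i=1}^mu_iu_i^\top\Big\|.$$

Let $\xi\in\{\pm1\}^m$ be uniform and independent of the sample.

**Lemma 10.** *We have $\mathbb E\kappa\le2m/d+\log d$. Moreover, if $\mathcal Y\subset\mathbb R^n$ is a bounded set of vectors that vanish on the zero rows of $X$, then*

$$\mathbb E\sup_{y\in\mathcal Y}\big|\|Sy\|^2-\|y\|^2\big|\le\frac{2d}m\,\mathbb E\sup_{y\in\mathcal Y}\Big|\sum_{i=1}^m\xi_i\frac{y_{j_i}^2}{\|x_{j_i}\|^2}\Big|.$$

**Proof** The matrices $u_iu_i^\top$ are independent, with norm $1$ and mean $I/d$. The first claim is then the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1). The second is symmetrization (Ledoux and Talagrand, 1991, Lemma 6.3), applied to the unbiased estimator $\|Sy\|^2$. ■

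We use the following standard form of generic chaining.

**Lemma 11.** *Let $T\subset\mathbb R^m$ and $k_0\ge0$. For $k\ge k_0$, let $T_k\subset\mathbb R^m$ be nonempty with $\log|T_k|\lesssim2^k$. Then*

$$\mathbb E\sup_{z\in T}|\langle\xi,z\rangle|\lesssim\sup_{z\in T}\Big(2^{k_0/2}\|z\|+\sum_{k\ge k_0}2^{k/2}\operatorname{dist}(z,T_k)\Big).$$

**Proof** Put $T_{k_0-1}=\{0\}$ and let $s\ge C$. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-s^2/4}$ we have $|\langle\xi,z'-z''\rangle|\le s2^{k/2}\|z'-z''\|$ for all $k\ge k_0$, $z'\in T_k$ and $z''\in T_{k-1}$. Telescope along the points of the sets $T_k$ nearest to $z$, and integrate the tail. ■

Finally, an ellipsoid with semi-axes $a_1,\dots,a_p$ can be covered by at most

$$\prod_{i=1}^p3\max\{1,a_i/t\}\tag{3}$$

Euclidean balls of radius $t$. To see this, enlarge each semi-axis to at least $t$ and apply the volume bound to a maximal $t$-separated set.

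## Appendix B. Proof of Theorem 4

For $w_1,w_2\in B(R)$, let $\rho$ be the smallest number of the form $2^l\delta R$, with integer $l\ge0$, such that $\rho\ge\|w_1-w_2\|$. Define $z=z(f,w_1,w_2)\in\mathbb R^m$ by

$$z_i=\left(\frac{f(\langle x_{j_i},w_1\rangle)-f(\langle x_{j_i},w_2\rangle)}{\rho\,\|x_{j_i}\|}\right)^2.\tag{4}$$

**Lemma 12** (Fixed non-linearity)**.** *Fix the sample and $f\in\mathrm{Lip}_1$. If $H\ge\log(2m+2)+\Phi_d(\delta)$, then*

$$\mathbb E_\xi\sup_{w_1,w_2\in B(R)}|\langle\xi,z\rangle|\lesssim\sqrt{\kappa H}.$$

**Proof** (Proof of Theorem 4) Take $H=\log(2m+2)+\Phi_d(\delta)$. We have $\rho\le2\max\{\|w_1-w_2\|,\delta R\}$ and $m\ge d\log d$. Lemmas 10 and 12 give

$$\mathbb E\sup_{w_1,w_2\in B(R)}\frac{|E_S(f,w_1,w_2)|}{\max\{\|w_1-w_2\|,\delta R\}^2}\lesssim\frac dm\sqrt{H\,\mathbb E\kappa}\lesssim\sqrt{\frac{dH}m}.\tag{5}$$

The hypothesis on $m$ makes $dH/m$ an arbitrarily small multiple of $\varepsilon^2$ when $C$ is large. The left side of (5) is then at most $\varepsilon/100$, and Markov's inequality finishes the proof. ■

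### B.1 Chaining along growing norms

In the next lemma, it is essential that the net at level $k$ depends only on the $k$-th matrix.

**Lemma 13.** *To every $k\ge0$ and every positive semidefinite $d\times d$ matrix $\Sigma$, one can assign a set $W_k(\Sigma)\subset\mathbb R^d$ with $\log|W_k(\Sigma)|\lesssim2^k$ so that the following holds. If $0\preceq\Sigma_0\preceq\Sigma_1\preceq\cdots$ all have trace at most $1$ and $\|w\|\le1$, then there are $w^k\in W_k(\Sigma_k)$ with*

$$\sum_{k\ge0}2^{k/2}\|w-w^k\|_{\Sigma_k}\lesssim1.$$

**Proof** *The nets.* Use coordinates in which $\Sigma$ is diagonal, with entries $s_i$. Consider the pairs

$$\lambda\in\{2^{-k-l/2}:0\le l\le k\},\qquad\bar\theta\in\{2^{-l}:0\le l\le k\},$$

and keep those for which

$$\sum_{i:\,s_i>\lambda}\log(6s_i/\lambda)\le C_02^k,\tag{6}$$

where $C_0$ is a large constant. On the span of the coordinates with $s_i>\lambda$, cover the set $\{w:\sum_i\lambda w_i^2/s_i\le4\bar\theta^2\}$ by $\|\cdot\|_\Sigma$-balls of radius $\bar\theta\sqrt\lambda$. In the variables $\sqrt{s_i}w_i$, this set is an ellipsoid with semi-axes $2\bar\theta s_i/\sqrt\lambda$. By (3) and (6), $e^{C_02^k}$ balls suffice. Let $W_k(\Sigma)$ consist of $0$ and the centers from all the retained pairs.

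*The thresholds.* Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\lim_k\Sigma_k$, padded with zeros. They dominate the ordered eigenvalues of every $\Sigma_k$. They also satisfy $2^j\sigma_{2^j}\le1$ and $\sum_{j\ge0}2^j\sigma_{2^j}\le2$.

Let $\pi_j$ be the least power of two that is at least $\max\{2^j\sigma_{2^j},2^{-j}\}$. Then $\pi_j\le\pi_0=1$ and $\sum_j\pi_j\le8$. Set

$$\lambda_k=2^{-k}\max_{j\ge0}\pi_j2^{-|j-k|/2}.$$

This is one of the values of $\lambda$ listed above, and

$$\lambda_{k+1}\le\lambda_k/\sqrt2,\qquad\sum_k2^k\lambda_k\lesssim1.\tag{7}$$

For $j\le k$ and $i\ge2^j$ we have $\sigma_i\le2^{-j}\pi_j\le2^{3(k-j)/2}\lambda_k$. In particular, $\sigma_i\le\lambda_k$ for $i\ge2^k$. For $\Sigma=\Sigma_k$ and $\lambda=\lambda_k$, the left side of (6) is therefore at most $\sum_{j<k}2^j(\log6+\frac32(k-j))\le C_02^k$.

*The telescoping step.* Put

$$M_k=w^\top\Sigma_k(\lambda_kI+\Sigma_k)^{-1}w\in[0,1],\qquad\theta_k^2=\lambda_k\,w^\top\Sigma_k(\lambda_kI+\Sigma_k)^{-2}w\le1.$$

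The matrix $\Sigma(\lambda I+\Sigma)^{-1}=I-\lambda(\lambda I+\Sigma)^{-1}$ is increasing in $\Sigma$. Also, (7) implies that for $s\ge0$,

$$\frac s{\lambda_{k+1}+s}-\frac s{\lambda_k+s}\ge\frac{\lambda_ks}{4(\lambda_k+s)^2}.$$

Hence $M_{k+1}-M_k\ge\theta_k^2/4$, and so $\sum_k\theta_k^2\le4$. Let $\bar\theta_k$ be the least power of two that is at least $\max\{\theta_k,2^{-k}\}$. Then $\sum_k\bar\theta_k^2\lesssim1$.

In the eigenbasis of $\Sigma_k$, the definition of $\theta_k$ gives

$$\sum_{s_i\le\lambda_k}s_iw_i^2\le4\lambda_k\theta_k^2,\qquad\sum_{s_i>\lambda_k}\frac{\lambda_kw_i^2}{s_i}\le4\theta_k^2.$$

Discard the first group of coordinates and approximate the second by the net for $(\lambda_k,\bar\theta_k)$. This yields $w^k\in W_k(\Sigma_k)$ with $\|w-w^k\|_{\Sigma_k}\le3\sqrt{\lambda_k}\,\bar\theta_k$. Cauchy–Schwarz and (7) complete the proof. ■

### B.2 Proof of Lemma 12

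Put $k_0=\lceil\log_2H\rceil$. For a pair $w_1,w_2$, let $v=(w_1-w_2)/\rho$ and $b_i=\langle u_i,v\rangle$. Since $\|v\|\le1$,

$$0\le z_i\le b_i^2\le1,\qquad\sum_ib_i^2\le\kappa,\qquad\|z\|\le\sqrt\kappa.\tag{8}$$

For each $k\ge k_0$ we construct an approximation $z^k$ to $z$ that takes at most $e^{C2^k}$ values as the pair varies. These values form the set $T_k$ in Lemma 11.

**Step 1: revealing the difference.** Start with $v'=0$ and run phases $l=0,1,2,\dots$. In phase $l$, as long as some $i$ has $|\langle u_i,v-v'\rangle|\ge2^{-l}$, add $\pm2^{-l}u_i$ to $v'$, using the sign of this inner product.

Each move reduces $\|v-v'\|^2$ by at least $4^{-l}$. If phase $l$ has $N_l$ moves, then $\sum_l4^{-l}N_l\le1$. The history through phase $l$ is a word over $2m+1$ symbols, namely the signed indices and an end-of-phase mark. Its length $\Lambda_l=\sum_{l'\le l}(N_{l'}+1)$ satisfies

$$\Lambda_0\le2,\qquad\sum_{l\ge0}4^{-l}\Lambda_l\le4.\tag{9}$$

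Call row $i$ *discovered* at the end of the first phase $l$ for which $|\langle u_i,v'\rangle|\ge2^{1-l}$. At that moment, set $c_i=2|\langle u_i,v'\rangle|$. At the end of phase $l$ we have $|b_i-\langle u_i,v'\rangle|<2^{-l}$ for all $i$. Consequently, discovered rows satisfy $|b_i|\le c_i\le4|b_i|$, and the other rows satisfy $|b_i|<3\cdot2^{-l}$.

Let $l(k)$ be the last phase with $\Lambda_l\le2^{k-k_0+1}$. There are at most $(2m+2)^{2^{k-k_0+1}}\le e^{2^{k+1}}$ possible histories through phase $l(k)$. Such a history determines the set $D_k$ of rows discovered so far, their numbers $c_i$, and the matrix

$$\Sigma_k=\sum_{i\in D_k}c_i^2u_iu_i^\top.$$

These matrices increase with $k$ and have trace at most $16\kappa$.

**Step 2: undiscovered rows.** Let $U_l^2=\sum_ib_i^4\,\mathbf 1\{|b_i|<3\cdot2^{-l}\}$. The restriction of $z$ to the complement of $D_k$ has norm at most $U_{l(k)}$. Summing a geometric series for each $i$ gives $\sum_l4^lU_l^2\le12\kappa$.

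If $l(k)=l$, then $2^k<2^{k_0}\Lambda_{l+1}$. Cauchy–Schwarz and (9) therefore give

$$\sum_{k\ge k_0}2^{k/2}U_{l(k)}\lesssim\sqrt H\sum_l\sqrt{\Lambda_{l+1}}\,U_l\lesssim\sqrt{\kappa H}.\tag{10}$$

**Step 3: the weights.** For $a=1,2$ we choose $w_a^k$ from a set of size $e^{C2^k}$, depending only on $k$, $\rho$ and $\Sigma_k$, so that

$$\frac1\rho\sum_{k\ge k_0}2^{k/2}\|w_a-w_a^k\|_{\Sigma_k}\lesssim\sqrt{\kappa H}.\tag{11}$$

Suppose first that $\delta^2\ge1/d$. Apply Lemma 13 to $w_a/R$ and the matrices $\Sigma_k/(16\kappa)$, with $\Sigma_k=0$ for $k<k_0$. The left side of (11) is then $O(\sqrt\kappa/\delta)$, which suffices by (2).

Suppose next that $\delta^2<1/d$, so that $H\ge d\log2$. Cover $B(R)$ by $\|\cdot\|_{\Sigma_k}$-balls of radius $\rho\sqrt\kappa\,2^{k_0-k}$. By (3), the AM–GM inequality and the trace bound, the number of balls needed is at most

$$\Big(3+\frac{12\cdot2^{k-k_0}}{\delta\sqrt d}\Big)^d\le e^{C2^k}.$$

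Take $w_a^k$ to be the nearest center. Then (11) follows by summing a geometric series.

**Step 4: the approximation.** Set $z_i^k=0$ for $i\notin D_k$. For $i\in D_k$, let $z_i^k$ be the minimum of $c_i^2$ and the expression (4) evaluated at $w_1^k,w_2^k$, with the same $\rho$.

There are at most $1+\log_2(4/\delta)\le e^{CH}$ values of $\rho$. With the counts in Steps 1 and 3, this shows that $z^k$ takes at most $e^{C2^k}$ values.

The map $t\mapsto\min\{c_i^2,t^2\}$ is $2c_i$-Lipschitz, and $z_i\le c_i^2$ on $D_k$. Hence for $i\in D_k$,

$$|z_i-z_i^k|\le\frac{2c_i}\rho\big(|\langle u_i,w_1-w_1^k\rangle|+|\langle u_i,w_2-w_2^k\rangle|\big).$$

It follows that

$$\|z-z^k\|\le U_{l(k)}+\frac2\rho\sum_{a=1,2}\|w_a-w_a^k\|_{\Sigma_k}.\tag{12}$$

The lemma now follows from Lemma 11 together with (8), (10), (11) and (12). ■

## Appendix C. Proofs of Theorem 5 and Corollary 7

**Proof** (Proof of Theorem 5) Let $f\in\mathrm{BV}_1$ have measure $\mu$, and write $v=w_1-w_2$. Then

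$$f(\langle x,w_1\rangle)-f(\langle x,w_2\rangle)=\langle x,v\rangle\int_0^1\!\!\int\mathbf 1\{\langle x,w_2+sv\rangle\ge t\}\,d\mu(t)\,ds.$$

The square of the double integral is a signed mixture, of total mass at most $1$, of indicators $\mathbf 1_Q(x)$. Here each $Q$ is an intersection of two affine halfspaces. Therefore

$$|E_S(f,w_1,w_2)|\le\|v\|^2\,\Gamma,\qquad\Gamma:=\sup_Q\Big\|\sum_j(s_j-1)\mathbf 1_Q(x_j)x_jx_j^\top\Big\|.$$

For Gaussian rows and halfspaces through the origin, these are the matrices studied by Hand and Voroninski (2018).

Let $V$ be a $1/4$-net of the unit sphere with $|V|\le9^d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on $V$. By Lemma 10,

$$\mathbb E\Gamma\le\frac{4d}m\,\mathbb E\sup_{z\in T}|\langle\xi,z\rangle|,\qquad T=\big\{(\mathbf 1_Q(x_{j_i})\langle u_i,v\rangle^2)_{i\le m}:Q,\ v\in V\big\}.$$

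Every $z\in T$ has $\|z\|\le\sqrt\kappa$.

The sets $Q$ have VC dimension $O(d)$. Under any probability measure, their indicators thus have an $L_2$-net of radius $t\in(0,1)$ and size $(2/t)^{Cd}$ (Vershynin, 2018, Theorem 8.3.18). For each $v\in V$, apply this to the measure proportional to $\langle u_i,v\rangle^4$. If all these numbers vanish, there is nothing to cover.

Take $k_0=\lceil\log_2d\rceil$ and $t=2^{k_0-k-1}$. The union of the nets over $v$ gives a set $T_k$ with $\log|T_k|\lesssim2^k$ and $\operatorname{dist}(z,T_k)\le2^{k_0-k}\sqrt\kappa$ for all $z\in T$. Lemma 11 yields

$$\mathbb E\Gamma\lesssim\frac dm\sqrt{d\,\mathbb E\kappa}\lesssim\frac d{\sqrt m}.$$

Markov's inequality completes the proof. ■

**Proof** (Proof of Corollary 7) Apply Theorem 5 with $\varepsilon=\gamma^2/2$. Stability of $w^\star$ and minimality of $\hat w$ give

$$\tfrac12\gamma^2\|X\hat w-Xw^\star\|^2\le\|Sf(X\hat w)-Sf(Xw^\star)\|^2\le4\|Sf(Xw^\star)-Sy\|^2,$$

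which proves the first claim.

For the converse, let $k=d/2$ and write the standard basis as $e_1,\dots,e_k,e_1',\dots,e_k'$. Let $X$ have the rows $\pm e_i+e_t'$ for $i,t\in[k]$, and $\pm\sqrt k\,e_t'$ for $t\in[k]$.

Suppose at most $k^2/2$ rows are selected. There are $i_0$ and $U\subset[k]$ with $|U|\ge k/2$ such that no row $\pm e_{i_0}+e_t'$ with $t\in U$ is selected. Put $w=\sum_{t\in U}e_t'-\sum_{t\notin U}e_t'$. Then $w$ and $w+e_{i_0}/2$ give the same ReLU outputs on every selected row.

To check stability, perturb either vector by $(p,p')\in\mathbb R^k\times\mathbb R^k$, and let $Z$ be the squared change in the output vector. The rows $\pm\sqrt ke_t'$ contribute at least $k\|p'\|^2/2$ to $Z$. For $t\in U$, the two rows $\pm e_i+e_t'$ start with positive inputs, so together they contribute at least $(|p_i|-|p_t'|)_+^2$.

Summing $p_i^2\le2(|p_i|-|p_t'|)_+^2+2p_t'^2$ over $i\in[k]$ and $t\in U$ gives $k\|p\|^2/2\le4Z$. Hence

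$$\|X(p,p')\|^2=2k\|p\|^2+4k\|p'\|^2\le24Z,$$

and both vectors are $\frac15$-stable. ■

## Appendix D. Proof of Theorem 6

In this appendix, constants may depend on $f$ and $A$. Our matrices may have rank less than $d$. To obtain $d$ independent columns, pass to a basis of the column space and append an identity block, which adds at most $d$ rows.

Put $q=\lceil4A\rceil$ and $B=\lfloor(c_1/\varepsilon)^{2/q}\rfloor$, where $c_1\le1$ is a small constant fixed below. For $d^{-A}\le\varepsilon\le c_1$, we have

$$1\le B\le\sqrt d,\qquad B^q\gtrsim\varepsilon^{-2},\qquad B^{-q/2}\ge\varepsilon/c_1.$$

**Lemma 14.** *Let $(Y_{t,g})$ be a real array with $N$ entries, indexed by $t$ in a finite set and $g\in[B]^q$. Suppose at least half the entries equal $-1$. Then there are signs $(\sigma_{l,j})_{l\in[q],j\in[B]}$ such that, with $\sigma(g)=\prod_l\sigma_{l,g_l}$ and $Z_t=\sum_gY_{t,g}\sigma(g)$,*

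$$\sum_t|Z_t|\ge2^{-q/2-1}N\varepsilon/c_1.$$

**Proof** Choose the signs independently and uniformly. Khinchin's inequality states that $\mathbb E|\sum_j\xi_ja_j|\ge\|a\|/\sqrt2$ (Szarek, 1976). Applying it once for each $l$, with Minkowski's inequality between applications, gives $\mathbb E|Z_t|\ge2^{-q/2}\|Y_{t,\cdot}\|$.

If $n_t$ of the entries $Y_{t,g}$ equal $-1$, then $\|Y_{t,\cdot}\|\ge\sqrt{n_t}\ge n_tB^{-q/2}$. Sum over $t$ and fix signs that attain the expectation. ■

**A finite difference of the link.** There is $h\ne0$ for which $\phi(a)=(f(a+h)-f(a))^2$ is non-constant. Otherwise, by continuity, $f(a+h)-f(a)$ would be independent of $a$ for every $h$, and $f$ would be affine.

Choose $\alpha>0$ so that $2\alpha$ is not a period of $\phi$, and set

$$D(a)=\sum_{\zeta\in\{\pm1\}^q}\zeta_1\cdots\zeta_q\,\phi\Big(a+\alpha\sum_l\zeta_l\Big).$$

If $D$ were constant, then $\phi$ would be a polynomial on each progression $a+2\alpha\mathbb Z$. Since $\phi$ is bounded, $2\alpha$ would be a period. Hence there are compact intervals $I_+,I_-$ of equal length $\ell>0$, and $c_2>0$, such that

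$$D(a)-D(a')\ge c_2\qquad\text{for }a\in I_+,\ a'\in I_-.\tag{13}$$

In part (a), set $J=1$ and $M=2$. In part (b), let $P>0$ be a period of $f$ and set $M=2+P/\ell$. The integer $J\ge1$ is chosen below.

For any signs $\chi_0,\dots,\chi_{J-1}$, there is $\beta\in I_+\cup I_-$ with

$$M^e\beta\in I_{\chi_e}\qquad(0\le e<J),\tag{14}$$

where in part (b) membership is understood modulo $P$. This follows by choosing nested intervals, since any interval of length $M\ell$ contains translates of both $I_+$ and $I_-$ by multiples of $P$. In part (b), $D$ is also $P$-periodic.

**The matrix.** Let $K$ be a positive integer and $G=\max\{K,B\}$. One *block* has coordinates $w_i^{\mathsf c}$ for $i\in[K]$, $w_p^{\mathsf s}$ for $p\in[G]$, and $w^{\mathsf g}_{l,j}$ for $l\in[q]$, $j\in[B]$. Its rows are the linear forms

$$w_i^{\mathsf c}+M^ew_p^{\mathsf s}+\sum_{l=1}^qw^{\mathsf g}_{l,g_l},\qquad i\in[K],\quad t=(p,e)\in[G]\times\{0,\dots,J-1\},\quad g\in[B]^q.$$

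The $N=GJB^q$ rows with a given $i$ form a *cluster*. Let $X$ be block diagonal with $\lfloor d/((q+2)G)\rfloor$ blocks.

Let $C_1$ be a constant exceeding $|h|+q\alpha+\max_{a\in I_+\cup I_-}|a|$, and put $c_3=|h|/C_1$. Choose

$$K=\Big\lfloor\min\Big\{\frac{c_3^2}{\delta^2},\frac d{q+2}\Big\}\Big\rfloor,\qquad R=C_1M^{J-1}\sqrt{KN},$$

and in part (b) take $J=1+\lfloor\log_M(c_3/(\delta\sqrt K))\rfloor$. These choices ensure $\delta R\le|h|\sqrt N$.

When $c$ is small, $K\ge1$ and there is at least one block. The number of rows is then of order $dKJ/\varepsilon^2$. By (2), this is the order claimed in each part. It remains to show that an embedding must select more than half the rows.

**An undersampled cluster.** Suppose it does not. Then some cluster $i$ has at most half of its rows selected. On this cluster, put $Y_{t,g}=s_{(i,t,g)}-1$. Take the signs from Lemma 14, and let $\chi_t\in\{\pm1\}$ satisfy $\chi_tZ_t=|Z_t|$.

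By (14), there is a setting of $w^{\mathsf s}$ whose values $a_t^+=M^ew_p^{\mathsf s}$ lie in $I_{\chi_t}$ for all $t$. There is a second setting whose values $a_t^-$ lie in $I_{-\chi_t}$.

For each of these two settings and each $\zeta\in\{\pm1\}^q$, define $w_2$ by $w^{\mathsf c}=0$ and $w^{\mathsf g}_{l,j}=\alpha\zeta_l\sigma_{l,j}$, with zeros in the other blocks. Obtain $w_1$ by changing $w_i^{\mathsf c}$ to $h$. Both $Xw_1$ and $Xw_2$ have norm at most $R$. They differ only on the cluster, and their distance is $|h|\sqrt N\ge\delta R$. Thus (1) gives

$$\Big|\sum_{t,g}Y_{t,g}\,\phi\Big(a_t^\pm+\alpha\sum_l\zeta_l\sigma_{l,g_l}\Big)\Big|\le\varepsilon h^2N.$$

Multiply the sum by $\pm\zeta_1\cdots\zeta_q$ and add over all $2^{q+1}$ choices. The substitution $\zeta_l\mapsto\zeta_l\sigma_{l,g_l}$ and (13) yield

$$c_2\sum_t|Z_t|\le\sum_tZ_t\big(D(a_t^+)-D(a_t^-)\big)\le2^{q+1}\varepsilon h^2N.$$

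For sufficiently small $c_1$, this contradicts Lemma 14. ■

## Appendix E. Proofs of Theorem 8 and Corollary 9

### E.1 The upper bound

Only differences of values of $f$ matter, so assume $f(0)=0$.

**Lemma 15.** *For $0<\eta,\nu\le1$, there is $\mathcal N\subset\mathrm{Lip}_1$ with $\log|\mathcal N|\lesssim\eta^{-1}\log(e/\nu)$ such that every $f\in\mathrm{Lip}_1$ with $f(0)=0$ has an approximation $\tilde f\in\mathcal N$ satisfying*

$$|f(t)-\tilde f(t)|\le3\eta\max\{|t|,\nu R\}\qquad(|t|\le R).$$

**Proof** Let $t_0=0$ and $t_{l+1}=t_l+h_l$, where $h_l=\eta\max\{t_l,\nu R\}$. This grid passes $R$ after $O(\eta^{-1}\log(e/\nu))$ steps. Start from $\tilde f(0)=0$. On $[t_l,t_{l+1}]$, give $\tilde f$ slope $+1$ or $-1$ according to the sign of $f(t_{l+1})-\tilde f(t_l)$.

The error at $t_{l+1}$ is at most the larger of $h_l$ and the error at $t_l$. Since $h_l$ is nondecreasing, the error on this interval is at most $3h_l$. Treat the negative axis in the same way, and extend $\tilde f$ by constants. Each interval takes one bit to describe. ■

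Put $\nu^2=\varepsilon/(400n)$. The rows with $\|x_j\|<\nu$ contribute at most

$$\|w_1-w_2\|^2\sum_{\|x_j\|<\nu}(s_j+1)\|x_j\|^2$$

to $|E_S|$. The last sum has expectation at most $2n\nu^2=\varepsilon/200$. We apply Lemma 10 to the remaining rows, so we may assume that every sampled row in (4) has norm at least $\nu$.

Repeat the proof of Lemma 12 with

$$H=\log(2m+2)+\Phi_d(\delta)+\delta^{-1}\log(e/\nu).$$

Steps 1–3 do not involve the link. In Step 4, define $z^k$ using the function $\tilde f$ from Lemma 15 with $\eta=2^{-k}\log(e/\nu)\le1$. This multiplies the number of possible values of $z^k$ by at most $e^{C2^k}$.

At the true weights $w_1,w_2$, replacing $f$ by $\tilde f$ changes the fraction in (4) by at most $6\eta R/\rho\le6H2^{-k}$. Since $\tilde f$ is $1$-Lipschitz, the replacement of $w_a$ by $w_a^k$ is bounded as before. The right side of (12) therefore gains only the term $48\sqrt\kappa\,H2^{-k}$, and

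$$\sum_{k\ge k_0}2^{k/2}\sqrt\kappa\,H2^{-k}\lesssim\sqrt{\kappa H}.$$

Thus (5) holds with an additional supremum over $f\in\mathrm{Lip}_1$ and an additive term $\varepsilon/200$. Since $n\ge d$, the hypothesis on $m$ makes the total at most $\varepsilon/100$. Markov's inequality gives the claim. ■

### E.2 The lower bound

Constants may now depend on $A$. The assumptions give $\log(n/\varepsilon)\asymp\log n$, and they make $\delta$ and $1/d$ as small as needed when $c$ is small. It suffices to prove the two terms of the bound separately.

For the first term, apply Theorem 6(b) to $f=\sin$. In that construction $KJ\le KM^{2(J-1)}\le\delta^{-2}$, so the matrix has at most $d/(\varepsilon\delta)^2+d\le n$ rows. Pad it with zero rows.

For the second term, define $q$ and $B$ as in Appendix D, with $c_1<2^{-q/2-2}$. The assumption $\varepsilon\ge\delta^A$ gives $B\le\delta^{-1/2}$. Put

$$G=\Big\lfloor\frac1{4(q+1)\delta}\Big\rfloor,\qquad J=\lfloor\log_4\sqrt n\rfloor.$$

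A block now has $B$ clusters and $(q+2)B$ coordinates. For $i\in[B]$, $g\in[B]^q$ and $t=(p,e)$ with integers $G\le p<2G$ and $0\le e<J$, it contains $4^e$ copies of the row

$$2^{-e}\Big(w_i^{\mathsf c}+p\,w_i^{\mathsf s}+\sum_lw^{\mathsf g}_{l,g_l}\Big).$$

Use $\lfloor d/((q+2)B)\rfloor$ blocks. The number of rows is at most $dGB^q4^J/3\le n/3$, which leaves room for padding.

Each cluster has $N=GJB^q$ distinct rows. The total number of distinct rows is of order $d\log n/(\varepsilon^2\delta)$. Suppose an embedding at radius $R=\sqrt N/\delta$ selects copies of at most half of them, and fix a cluster $i$ with the same property.

Let $Y_{t,g}$ be the average of $s_j-1$ over the copies of row $(i,t,g)$. Take $\sigma$ and $Z_t$ from Lemma 14, and choose signs $\chi_t$ with $\chi_tZ_t=|Z_t|$.

Define $w_2$ by $w_i^{\mathsf s}=q+1$ and $w^{\mathsf g}_{l,j}=\mathbf 1\{\sigma_{l,j}=-1\}$ in this block, with all other coordinates zero. Obtain $w_1$ by setting $w_i^{\mathsf c}=1$. Then $\|Xw_1-Xw_2\|=\sqrt N=\delta R$, and

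$$\|Xw_1\|^2,\ \|Xw_2\|^2\le N\big(2(q+1)G\big)^2+BNq^2\le R^2.$$

On row $(i,t,g)$, the two inputs to the link are the endpoints of the interval

$$2^{-e}[a,a+1],\qquad a=(q+1)p+\#\{l:\sigma_{l,g_l}=-1\}.$$

Any two such intervals coincide or have disjoint interiors, and the interval determines both $t$ and $\sigma(g)$. Let $f_\pm\in\mathrm{Lip}_1$ have slope $1$ on the intervals with $\chi_t\sigma(g)=\pm1$, and slope $0$ elsewhere. Then (1) gives

$$\sum_t|Z_t|=E_S(f_+,w_1,w_2)-E_S(f_-,w_1,w_2)\le2\varepsilon N.$$

This contradicts Lemma 14 and the choice of $c_1$. ■

### E.3 Proof of Corollary 9

Fix $w_1,w_2$, and let $\Delta$ be the right side of (1) with $L=1$. List the distinct entries of $Xw_1$ and $Xw_2$ as $t_0<\dots<t_N$. For a Hilbert-valued $1$-Lipschitz link $f$, the slopes

$$g_p=\frac{f(t_p)-f(t_{p-1})}{t_p-t_{p-1}}$$

have norm at most $1$. Moreover, $E_S(f,w_1,w_2)=\sum_{p,p'}Q_{pp'}\langle g_p,g_{p'}\rangle$ for a symmetric matrix $Q$ that does not depend on $f$.

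Every $g\in[-1,1]^N$ is the slope vector of a scalar link, so $|g^\top Qg|\le\Delta$. By polarization, $|g^\top Qg'|\le2\Delta$ for all $g,g'\in[-1,1]^N$. Grothendieck's inequality (Vershynin, 2018, Theorem 3.5.1) says that replacing these scalars by vectors in the unit ball of a Hilbert space increases the bound by a factor of at most $1.783$. Hence $|E_S(f,w_1,w_2)|\le4\Delta$. ■
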